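\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\qed}{\hfill$\square$}

\title{Exact mappings from ReLU networks to\\ leaky spiking neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stanojevic et al.\ showed that a deep network of Rectified Linear Units (ReLUs) can be converted without loss into a spiking neural network (SNN) with one spike per neuron. Their neurons have no leak and their synaptic currents never decay, and they asked for an extension to other neuron models. Here we determine all analytic response kernels that admit an exact neuron-by-neuron mapping, together with the least number of synaptic contacts per connection. For leaky integrate-and-fire neurons with any membrane and synaptic time constants $\tau_m,\tau_s$, two contacts suffice and one does not. The mapping needs no training data and is exact on the whole input domain. For $\tau_m=2\tau_s$ we also remove all external currents and delays: three identical leaky neurons per ReLU, timed by a single start spike, reproduce any ReLU network exactly. This ratio is exceptional. If $\tau_m/\tau_s$ is neither rational nor a quadratic irrational, then no feedforward network with subthreshold external currents computes even $1-x$ exactly in a time code shared by input and output.
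\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) are candidates for low-power inference because their neurons communicate only through isolated events. With time-to-first-spike (TTFS) coding, a real number is carried by the time of a single spike. Since artificial neural networks (ANNs) are easier to train, one would like to train a ReLU network and then replace it by a single-spike SNN that computes the same function.

Stanojevic et al.\ \cite{S23} proved that this is possible with one non-leaky integrate-and-fire neuron per ReLU. Each layer fires in its own time window, whose length is estimated from training data. A constant current drives each neuron, an infinite threshold blocks early spikes, and a pulse at the end of the window implements the rectification. The construction has since been extended to allow stable training \cite{S24}, and related TTFS conversions cover transformers and language models \cite{Z25,Z26}. Singh, Fono and Kutyniok \cite{SFK} realize ReLU networks exactly on a whole cube, using auxiliary neurons and no pulses. The mappings in \cite{S23,S24,SFK} use a postsynaptic potential that is \emph{linear} in time, as did the earlier computation of weighted sums by Maass \cite{Maass}, while \cite{Z25} designs its neurons for the conversion.

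The current-based leaky integrate-and-fire (LIF) neuron, which is implemented in analog neuromorphic hardware \cite{Goltz}, is outside these results. Its postsynaptic potential is a difference of two exponentials, and the linear potential is only its initial tangent \cite{S24}. A single exponential would do no harm: Mostafa \cite{Mostafa} observed that it becomes linear in the variable $e^{t/\tau}$, and recent work on the polyhedral structure of SNNs treats models that are linear in such a coordinate or in time itself \cite{DEP,SMK}. With two exponentials, however, the firing time depends on two different sums, $\sum_jJ_je^{t_j/\tau_m}$ and $\sum_jJ_je^{t_j/\tau_s}$. It has a closed form for special time constants \cite{Goltz}, but that form is not a weighted sum. The extension to other neuron models is posed as an open direction in \cite{S23}.

In this paper we solve that problem for all neurons that sum their inputs linearly with an analytic response kernel. One number attached to the kernel decides whether an exact neuron-by-neuron mapping exists and how many synaptic contacts it needs. We then ask whether LIF networks need an external drive at all, and find that the answer depends on the arithmetic of $\tau_m/\tau_s$. To our knowledge, these are the first exact mappings of ReLU networks to single-spike LIF networks with both time constants finite.

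\section{Results}

We first state three theorems. We then explain the ideas behind them and evaluate the first theorem for common neuron models. Complete proofs are in Methods.

\subsection{Main Theoretical Results}

\head{Definition: Deep ReLU Network.} \emph{A Deep ReLU Network has $d$ inputs $x_j\in[0,1]$, which form layer $0$, and $N$ units in layers $1,\dots,M$. Unit $i$ lies in layer $n(i)$ and computes}
\begin{equation}
x_i=[a_i]_+,\qquad a_i=\sum_{j:\,n(j)<n(i)}w_{ij}x_j+b_i .
\end{equation}

Connections may skip layers. This covers convolutional and residual networks, batch normalization, max pooling and linear output units (Section \ref{sec:pre}).

\head{Definition: SNN with kernel $\eps$.} \emph{A kernel is a locally bounded function $\eps$ that vanishes for $s<0$ and is real analytic for $s>0$. An SNN with $K$ contacts per connection is a finite feedforward network with potentials and firing times}
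\begin{equation}\label{srm}
V_i(t)=h_i(t)+\sum_j\sum_{k=1}^K J_{ijk}\,\eps(t-t_j-D_{ijk}),\qquad t_i=\inf\{t\ge0:V_i(t)\ge\vartheta_i\}.
\end{equation}
\emph{The weights $J_{ijk}\in\R$, delays $D_{ijk}\ge0$ and thresholds $\vartheta_i>0$ are constants. The drive $h_i$ is piecewise continuous and does not depend on the input.}

As in \cite{S23}, a neuron stays refractory after its first spike. A neuron that never fires contributes nothing to Eq.~(\ref{srm}). For the \emph{LIF neuron} with $0<\tau_m,\tau_s<\infty$ and external current $I_i$,
\begin{equation}\label{lif}
\eps(s)=\int_0^s e^{-(s-s')/\tau_m}e^{-s'/\tau_s}\,\mathrm{d}s'\quad(s\ge0),\qquad \frac{\mathrm{d}h_i}{\mathrm{d}t}=-\frac{h_i}{\tau_m}+I_i(t).
\end{equation}

\head{Definition: One-to-one mapping.} \emph{A code is a continuous, strictly monotone function from an interval of values to spike times. An exact one-to-one mapping of a Deep ReLU Network is an SNN on the same graph, with a code $\gamma_i$ for each input and each unit, such that for every $x\in[0,1]^d$ the input spikes $t_j=\gamma_j(x_j)$ make every neuron $i$ fire at $t_i=\gamma_i(x_i)$.}

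\head{Definition: Contact number.} \emph{The contact number $\kappa(\eps)$ is the least $K$ for which there are real numbers $\lambda,c_1,\dots,c_K$ and delays $D_1,\dots,D_K\ge0$ with}
\begin{equation}\label{kappa}
\sum_{k=1}^Kc_k\,\eps'(s-D_k)=e^{-\lambda s}\qquad\text{for all }s>D:=\max_kD_k .
\end{equation}
\emph{If there is no such $K$, then $\kappa(\eps)=\infty$.}

We write $g(s)=(1-e^{-\lambda s})/\lambda$, with $g(s)=s$ if $\lambda=0$. A bar denotes a quantity of the ReLU network after each unit has been rescaled by a known positive factor.

\head{Theorem 1: Exact mapping for a general kernel.} \emph{Every Deep ReLU Network has an exact one-to-one mapping to an SNN with kernel $\eps$ and $K$ contacts per connection if and only if $K\ge\kappa(\eps)$. More precisely:}

\emph{(a) Suppose that Eq.~(\ref{kappa}) holds. Fix any $\Delta>0$ and set $T_n=2\Delta+n(D+3\Delta)$. There is an explicit mapping in which each neuron $i$ of layer $n$ fires in $[T_n-\Delta,T_n]$, with}
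\begin{equation}\label{code1}
\bar x_i=g(T_n-t_i).
\end{equation}
\emph{Its drive solves $h_i'=-\lambda h_i+I_i$, $h_i(0)=0$, where $I_i$ is constant except for one step and one Dirac pulse.}

\emph{(b) If $K<\kappa(\eps)$, then the single unit $[x_1+x_2+x_3]_+$ has no exact one-to-one mapping, whatever the codes, weights, delays and drive.}

\head{Remarks.} (i) The neuron of \cite{S23} has $\eps(s)=s$. Here $\kappa=1$ and $\lambda=0$, and Eq.~(\ref{code1}) is the linear code of that paper. (ii) The mapping uses neither training data nor an infinite threshold. (iii) It is bidirectional: the rescaled weights and biases can be read off from the SNN. (iv) A time-dependent threshold can be absorbed into the drive, so it does not help in part (b).

\head{Corollary: Mapping to LIF neurons.} \emph{For all finite $\tau_m,\tau_s>0$, every Deep ReLU Network has an exact one-to-one mapping to LIF neurons with two contacts per connection, with delays $0$ and any prescribed $D>0$. One contact does not suffice in general. Without delays, two LIF neurons per unit and one extra neuron per input suffice.}

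\medskip
Like the mapping of \cite{S23}, Theorem 1 supplies each neuron with an external current. At one ratio of time constants this is unnecessary.

\head{Theorem 2: Exact mapping without external drive.} \emph{Let $\tau_m=2\tau_s$. Every Deep ReLU Network is computed exactly on $[0,1]^d$ by a network of $3N+d+3M$ identical LIF neurons with threshold $1$, no drive, no delays and one contact per connection. The network receives only the $d$ input spikes and a start spike at time $0$. Each input and each unit $i$ is represented by one spike, at the time $t_i$ given by}
\begin{equation}\label{code2}
\bar x_i=e^{(t_i-T_{n(i)})/\tau_s}-1\in[0,\tfrac12],\qquad T_n=(3n+1)\,\tau_m\ln\tfrac32 .
\end{equation}

We call the current of a LIF neuron \emph{subthreshold} if it is a step function with finitely many steps and all values below $\vartheta_i/\tau_m$, plus finitely many Dirac pulses of arbitrary size. The zero current is subthreshold.

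\head{Theorem 3: For almost all time constants a drive is necessary.} \emph{Suppose that $\tau_m/\tau_s$ is neither rational nor a quadratic irrational. Consider an SNN of LIF neurons with these time constants and subthreshold currents. It may have any size, any contacts and delays, and finitely many additional input spikes at fixed times. Then there are no code $\gamma$ on $[0,1]$ and constant $T$ such that, for all $x\in[0,1]$, an input spike at $\gamma(x)$ makes an output neuron fire at $T+\gamma(1-x)$.}

\head{Remarks.} (i) The function $1-x$ is a single ReLU on $[0,1]$, and Theorems 1 and 2 both compute it with a common code. So, outside a countable set of ratios, Theorem 2 has no analogue with any overhead, and the currents in the Corollary cannot all be made subthreshold. (ii) A common code is what allows networks to be concatenated \cite{SFK}. The hypothesis is needed, since a neuron that merely repeats its input computes $1-x$ if it is read in the reversed code.

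\subsection{Proof Sketch of Main Theoretical Results}

(i) \emph{One exponential per connection.} By Eq.~(\ref{kappa}), the contacts of a connection together produce, after time $D$, the potential $g$ up to a constant. The addition rule
\begin{equation}\label{add}
g(s+s')=g(s)+e^{-\lambda s}g(s')
\end{equation}
splits this into a term independent of the input and a term proportional to $\bar x_j$. The drive compensates the first term, and the threshold condition becomes $g(T_n-t_i)=\bar a_i$.

(ii) \emph{No other kernel works.} If a neuron computes a sum, then its potential at the firing time is constant along the planes $x_1+x_2+x_3=\text{const}$. This leads to Jensen's functional equation and forces Eq.~(\ref{kappa}).

(iii) \emph{Two quadratic equations that undo each other.} For $\tau_m=2\tau_s$ the threshold condition is quadratic in $y=e^{(t-T_n)/\tau_m}$ \cite{Goltz}. We make a first neuron fire at $y_1=2-\sqrt{1+\bar a_i}$. It inhibits a second neuron, which on its own would fire at $y=1$. For suitable weights the second quadratic factors, and the second neuron fires at $y=\max\{1,2-y_1\}$. Hence $y^2-1=[\bar a_i]_+$.

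(iv) \emph{Generic neurons cannot be undone.} Two copies of a network for $1-x$ in series return the input. For the ratios in Theorem 3, a theorem of Ax implies that each firing time is either transcendentally new or a rational combination of earlier ones. We show that the coefficient of the last new time cannot decrease along a connection. A network that returns its input therefore has no new times, and it follows that it only delays spikes.

\subsection{Examples of neuron models}

The contact number can be read off from the differential equation of the neuron.

\head{Proposition: Values of the contact number.} \emph{(a) Let $\eps'\not\equiv0$ solve $p(\mathrm{d}/\mathrm{d}s)\eps'=0$ on $s>0$, where $p$ is a nonzero real polynomial of least possible degree $m$. If all roots of $p$ are real, then $\kappa(\eps)=m$, and any $m$ distinct delays can be used. If some root is real, then $\kappa(\eps)\le m$. If no root is real, then $\kappa(\eps)=\infty$. (b) If $\eps'$ has no analytic continuation from $s>0$ to a neighbourhood of $0$, then $\kappa(\eps)=\infty$.}

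\begin{center}
\begin{tabular}{llc}
\toprule
Neuron model & $\eps(s)$, up to a factor & $\kappa$\\
\midrule
Non-leaky, step currents \cite{S23} & $s$ & 1\\
Non-leaky, exponential currents \cite{Mostafa} & $1-e^{-s/\tau_s}$ & 1\\
Leaky, instantaneous currents & $e^{-s/\tau_m}$ & 1\\
LIF, $\tau_m\ne\tau_s$ & $e^{-s/\tau_m}-e^{-s/\tau_s}$ & 2\\
LIF, $\tau_m=\tau_s$ & $se^{-s/\tau_m}$ & 2\\
Leaky, currents with rise and decay & convolution of three decaying exponentials & 3\\
Resonator & $e^{-s/\tau}\sin\omega s$ & $\infty$\\
Infinite passive cable & $s^{-1/2}e^{-s-c/s}$, $c>0$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
In the last row all derivatives of $\eps$ tend to $0$ as $s\downarrow0$, so part (b) applies.

\section{Discussion}

The exact mapping of \cite{S23} survives leak and synaptic decay. For LIF neurons it costs one more contact per connection, and no additional neuron or spike. The time windows need not be short compared with $\tau_m$ and $\tau_s$, because nothing is linearized.

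Several ingredients come from earlier work. The rescaling of ReLUs, the layer-wise windows and the rectifying pulse in Theorem 1(a) are those of \cite{S23}. Exponential time coordinates were used in \cite{Mostafa}, and connections with several delayed contacts in \cite{Bohte}. Cancelling an exponential mode by a delayed copy is classical in signal processing, where it yields the exponential B-splines \cite{Unser}. The quadratic threshold condition at $\tau_m=2\tau_s$ is used in \cite{Goltz}, and auxiliary reference spikes in \cite{Maass,SFK}. The dimension count for Theorem 3 follows the way Schanuel-type inequalities are used in the model theory of raising to powers \cite{Zilber}. Our contributions are the characterization by $\kappa$ with its mapping, the drive-free circuit, and the impossibility theorem.

The results have limits, which suggest further work.

(i) Theorems 2 and 3 leave open the rational and quadratic ratios other than $2$ and $1/2$, among them $\tau_m=\tau_s$. (The ratio $1/2$ is covered because the kernel is symmetric in $\tau_m$ and $\tau_s$.) We also do not know whether three neurons per ReLU are needed in Theorem 2.

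(ii) All statements concern noise-free dynamics with exact parameters, and we report no simulations. Bounds on the activations that hold on the whole cube may be much larger than typical activations, which costs timing resolution. The negative results do not exclude good approximations.

(iii) In both mappings an inactive ReLU is represented by a spike. The variants of \cite{S23,S24} with fewer than one spike per neuron reset the slope of the potential at the start of a window. Such a reset is not part of Eq.~(\ref{srm}).

\section{Methods}

\subsection{Preprocessing}\label{sec:pre}

(i) Batch normalization is affine at inference and is merged into weights and biases. Max pooling is expressed by $\max\{a,b\}=b+[a-b]_+$, so a maximum of $Q$ values counts as $Q-1$ units. A linear output unit becomes a ReLU once we add a constant that makes it nonnegative on $[0,1]^d$. The constant is subtracted when decoding.

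(ii) Set $X_j=1$ for the inputs, and let $X_i>0$ be any upper bound for $a_i$ on $[0,1]^d$, for example $X_i=1+|b_i|+\sum_j|w_{ij}|X_j$. Given $\rho>0$, put
\[
\bar x_i=\rho x_i/X_i,\qquad \bar w_{ij}=w_{ij}X_j/X_i,\qquad \bar b_i=\rho b_i/X_i .
\]
Then $\bar a_i=\sum_j\bar w_{ij}\bar x_j+\bar b_i\le\rho$ and $\bar x_i=[\bar a_i]_+\in[0,\rho]$ for every input.

\subsection{Conversion to SNN: proof of Theorem 1(a)}

The function $g$ is strictly increasing and $g(0)=0$. Take $\rho=g(\Delta)$ and encode the inputs by Eq.~(\ref{code1}). By Eq.~(\ref{kappa}) there is a constant $E_0$ such that
\[
E(s):=\sum_kc_k\,\eps(s-D_k)=E_0+g(s)\qquad\text{for }s>D .
\]
For a neuron $i$ in layer $n$ we choose the parameters as follows.

(i) The delays are $D_{ijk}=D_k$ and the weights are $J_{ijk}=c_kJ_{ij}$, where
\begin{equation}\label{J}
J_{ij}=\bar w_{ij}\,e^{\lambda(T_n-T_{n(j)})} .
\end{equation}

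(ii) Let $H$ be the Heaviside function with $H(0)=1$, and let $R>0$. Drive and threshold are determined by $h_i(0)=0$ and
\begin{equation}\label{h}
\begin{split}
h_i(t)-\vartheta_i={}&g(t-T_n)+\bar b_i\,e^{\lambda(T_n-t)}-\sum_jJ_{ij}\big[E_0+g(t-T_{n(j)})\big]\\
&+R\min\{g(t-T_n+\Delta),0\}+R\,e^{\lambda(T_n-t)}H(t-T_n).
\end{split}
\end{equation}
Since $g'+\lambda g=1$, the current $I_i=h_i'+\lambda h_i$ has the claimed form:
\[
I_i(t)=\lambda\vartheta_i+1-(1+\lambda E_0)\sum_jJ_{ij}+R\,H(T_n-\Delta-t)+R\,\delta(t-T_n).
\]
Conversely, Eqs.~(\ref{J}) and (\ref{h}) determine $\bar w_{ij}$ and $\bar b_i$ from the SNN.

\head{Lemma 1.} \emph{For sufficiently large $R$ we have $\vartheta_i>0$, and the following holds for all inputs. If the neurons in layers below $n$ fire according to Eq.~(\ref{code1}), then so does neuron $i$.}

\emph{Proof.} All presynaptic spikes lie in $[\Delta,T_{n-1}]$. On $[0,T_n-2\Delta]$ the terms of $V_i-\vartheta_i$ that do not contain $R$ are bounded uniformly in the input, and those that contain $R$ add up to at most $Rg(-\Delta)<0$. Hence $V_i<\vartheta_i$ on this interval if $R$ is large. In particular $\vartheta_i>V_i(0)=0$. We also take $R>|\bar a_i|$ for all inputs.

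For $t\ge T_n-2\Delta$ we have $t-t_j>D$. Eqs.~(\ref{add}) and (\ref{code1}) then give
\[
E(t-t_j)=E_0+g(t-T_{n(j)})+e^{\lambda(T_{n(j)}-t)}\,\bar x_j .
\]
We insert this into Eq.~(\ref{srm}) and use $g(t-T_n)=-e^{\lambda(T_n-t)}g(T_n-t)$ to obtain
\[
V_i(t)-\vartheta_i=e^{\lambda(T_n-t)}\big[\bar a_i-g(T_n-t)+RH(t-T_n)\big]+R\min\{g(t-T_n+\Delta),0\}.
\]
For $t<T_n-\Delta$ this is negative, because $\bar a_i\le g(\Delta)<g(T_n-t)$. On $[T_n-\Delta,T_n)$ it has the sign of the strictly increasing function $\bar a_i-g(T_n-t)$. If $\bar a_i>0$, the neuron therefore fires when $g(T_n-t)=\bar a_i$. If $\bar a_i\le0$, it stays below threshold before $T_n$ and fires at $T_n$, since $\bar a_i+R>0$. In both cases $g(T_n-t_i)=[\bar a_i]_+$. \qed

\medskip
Theorem 1(a) follows by induction over the layers.

\subsection{Necessity of the contact number: proof of Theorem 1(b)}

Suppose that a neuron with $K$ contacts per input, drive $h$ and threshold $\vartheta$ fires at $F=\gamma(x_1+x_2+x_3)$ whenever its inputs fire at $t_j=\gamma_j(x_j)$. We show that $\kappa(\eps)\le K$.

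(i) \emph{Localization.} Consider the sets of inputs on which $F$ equals $0$, a jump time of $h$, or an arrival time $t_j+D_{jk}$. There are finitely many nonempty such sets, and they are closed. They have empty interior, since $F$ is strictly monotone in each variable and an arrival time depends on only one. Choose an open cube with centre $x^*$ and half-width $3\eta$ that avoids them.

On this cube the set of contacts that arrive before $F$ is fixed. Let $E_j(s)$ be the sum of $J_{jk}\eps(s-D_{jk})$ over these contacts of input $j$. We regard $E_j$ as an analytic function on the half-line to the right of their largest delay, and set $E_j=0$ if there are none. For $t$ near $F$ we have $V(t)=h(t)+\sum_jE_j(t-t_j)$. This is continuous at $F$, so
\begin{equation}\label{level}
h(F)+\sum_{j=1}^3E_j(F-t_j)=\vartheta .
\end{equation}
If all $E_j$ were constant, then $h$ would be constant on the open interval of values of $F$. Then $V=\vartheta$ slightly before $F$, contrary to the definition of the firing time. So we may assume that $E_1$ is not constant.

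(ii) \emph{Jensen's equation.} Fix $\sigma$ within $\eta$ of $x_1^*+x_2^*+x_3^*$ and put $t=\gamma(\sigma)$. For $|\xi_1|,|\xi_2|<\eta$, the point with $x_1=x_1^*+\xi_1$, $x_2=x_2^*+\xi_2$ and $x_3=\sigma-x_1-x_2$ lies in the cube and has $F=t$. Let $f_j(\xi)=E_j(t-\gamma_j(x_j^*+\xi))$. By Eq.~(\ref{level}), $f_1(\xi_1)+f_2(\xi_2)$ depends only on $\xi_1+\xi_2$. Comparing $(\xi,0)$ with $(0,\xi)$ shows that $f_2-f_1$ is constant. Hence $f_1(\xi_1)+f_1(\xi_2)=2f_1((\xi_1+\xi_2)/2)$, and the continuous function $f_1$ is affine. With $\psi=\gamma_1^{-1}$ this means
\[
E_1(t-s)=\mu(t)\psi(s)+\mu_0(t)
\]
on an open rectangle of pairs $(t,s)$.

(iii) \emph{Conclusion.} Since $E_1$ is analytic and not constant, $\mu(t)\ne0$, and so $\psi$ is analytic. On a smaller rectangle where $E_1'(t-s)\neq0$, differentiating twice in $s$ gives
\[
(E_1''/E_1')(t-s)=-(\psi''/\psi')(s).
\]
The right side does not depend on $t$, so both sides equal a constant $-\lambda$. Thus $E_1'(s)=Ce^{-\lambda s}$ with $C\ne0$ on an interval, and by analyticity on the whole half-line. Division by $C$ gives Eq.~(\ref{kappa}) with at most $K$ terms. \qed

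\subsection{Contact numbers: proofs of the Proposition and the Corollary}

\emph{Part (a).} Continue $\eps'$ analytically to $\R$ and write $\partial=\mathrm{d}/\mathrm{d}s$. The solutions of $p(\partial)f=0$ form an $m$-dimensional space $W$, on which a delay by $D_k$ acts as $e^{-D_k\partial}$. The left side of Eq.~(\ref{kappa}) is therefore $\Phi(\partial)\eps'$ with $\Phi(z)=\sum_kc_ke^{-D_kz}$.

The span of all delayed copies of $\eps'$ is a subspace of $W$, hence closed, so it contains the derivatives of $\eps'$. By minimality of $p$ it equals $W$, and some $m$ copies form a basis. Moreover, $e^{-\lambda s}\in W$ if and only if $p(-\lambda)=0$. This proves the last two claims.

Now let all roots be real. By minimality of $p$, an entire function $\Psi$ satisfies $\Psi(\partial)\eps'=0$ if and only if $p$ divides $\Psi$. So $\Phi(\partial)\eps'$ is a nonzero multiple of $e^{-\lambda s}$ if and only if $p$ divides $(z+\lambda)\Phi$ but not $\Phi$. In that case $\Phi$ has at least $m-1$ real zeros, counted with multiplicity. By Rolle's theorem, a nonzero sum of $K$ real exponentials has at most $K-1$. Hence $K\ge m$. Conversely, take $m$ distinct delays and a root $-\lambda$ of $p$. Divisibility of $\Phi$ by $p/(z+\lambda)$ imposes $m-1$ linear conditions, so it has a nonzero solution $(c_k)$. This $\Phi$ cannot have $m$ real zeros, so $p$ does not divide it.

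\emph{Part (b).} If Eq.~(\ref{kappa}) holds, we may assume $D_1<\dots<D_K$ and $c_K\ne0$. For $s>0$,
\[
c_K\,\eps'(s)=e^{-\lambda(s+D_K)}-\sum_{k<K}c_k\,\eps'(s+D_K-D_k),
\]
and the right side is analytic near $s=0$. \qed

\emph{Corollary.} For the LIF kernel $p(z)=(z+1/\tau_m)(z+1/\tau_s)$, so $\kappa=2$. Explicitly, the second contact cancels what remains of the synaptic current of the first:
\[
\eps(s)-e^{-D/\tau_s}\eps(s-D)=\eps(D)\,e^{-(s-D)/\tau_m}\qquad(s\ge D).
\]
This gives Eq.~(\ref{kappa}) with $\lambda=1/\tau_m$, so the drive of Theorem 1(a) is of the form in Eq.~(\ref{lif}). To remove the delays, choose $D$ before the peak of $\eps$. An undriven neuron with threshold $1$ and a single input of weight $1/\eps(D)$ fires exactly $D$ after that input. We call it a \emph{relay}. One relay per presynaptic neuron replaces all its delayed contacts. \qed

\subsection{Conversion without external drive: proof of Theorem 2}

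We measure time in units of $\tau_m$, so that $\eps(s)=e^{-s}-e^{-2s}$ for $s\ge0$. Put $D=\ln\frac32$, so that $T_n=(3n+1)D$. The kernel increases on $[0,\ln2]$ and $\eps(D)=2/9$, so a relay has weight $9/2$. The start spike and a chain of $3M$ relays provide \emph{clock spikes} at $0,D,\dots,3MD$.

A spike with weight $2$ and its relayed copy with weight $-4/3$ produce the continuous potential $E(s)=2\eps(s)-\frac43\eps(s-D)$. Direct computation gives
\begin{equation}\label{E}
E(s)=e^{-2s}\ \ (s\ge D),\qquad 0<E(s)<e^{-2s}\ \ (0<s<D),\qquad E(s)=0\ \ (s\le0).
\end{equation}

Preprocess with $\rho=1/2$. Under Eq.~(\ref{code2}) the spikes representing layer $n$ lie in $[T_n,T_n+D/2]$. Each input gets a relay. Each unit is replaced by a \emph{summing neuron}, a \emph{rectifying neuron} whose spike represents the unit, and a relay of the rectifying neuron. Together with the clock this makes $3N+d+3M$ neurons. Fix a unit $i$ in layer $n$, assume that Eq.~(\ref{code2}) holds in the earlier layers, and write $y=e^{t-T_n}$.

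\head{Lemma 2.} \emph{The weights of the summing neuron can be chosen so that, for all inputs, it fires at $y_1=2-\sqrt{1+\bar a_i}$ if $\bar a_i\ge-1$ and is silent otherwise. If it fires, then $y_1>2/3$.}

\emph{Proof.} From each presynaptic unit or input $j$ and its relay we supply the potential
\[
\bar w_{ij}\,e^{2(T_n-T_{n(j)})}E(t-t_j).
\]
For $t\ge T_n-3D/2$ we have $t-t_j\ge D$, so this equals $\bar w_{ij}(1+\bar x_j)/y^2$.

On the same half-line, the clock spikes at $T_n-3D$ and $T_n-2D$ contribute multiples of $\beta/y-\beta^2/y^2$ with $\beta=8/27$ and $\beta=4/9$. These two functions span the same space as $1/y$ and $1/y^2$. We choose their weights so that together they give $4/y-(3-\bar b_i+\sum_j\bar w_{ij})/y^2$. The potential $V^0$ built so far satisfies
\begin{equation}\label{sum}
V^0(t)-1=\frac{1+\bar a_i-(2-y)^2}{y^2}\qquad\text{for }t\ge T_n-3D/2 .
\end{equation}
If $\bar a_i<-1$, the right side is always negative. Otherwise it is negative for $y<y_1$ and zero at $y_1$. Since $\bar a_i\le1/2$, we have $y_1\ge2-\sqrt{3/2}>2/3$, which corresponds to a time after $T_n-D$.

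It remains to prevent a spike before $T_n-3D/2$. Choose $m<n$ such that no layer below $m$ feeds unit $i$. Put $S_0=T_m-D$ and $S_1=T_n-2D\ge S_0+2D$, and let
\[
G(t)=E(t-S_0)-e^{-2(S_1-S_0)}E(t-S_1).
\]
This potential is produced by the clock spikes at $S_0,S_0+D,S_1,S_1+D$. By Eq.~(\ref{E}) it is positive on $(S_0,T_n-D)$ and zero elsewhere. Now $V^0$ vanishes up to $T_m$. On $[T_m,T_n-3D/2]$ it is bounded uniformly in the input, while $G$ has a positive minimum. For large $R$ the potential $V=V^0-RG$ therefore stays below $1$ up to $T_n-3D/2$. Afterwards $V\le V^0$, with equality from $T_n-D$ on, and Eq.~(\ref{sum}) gives the claim. Weights from the same clock neuron are added into one contact. \qed

\head{Lemma 3.} \emph{Let the rectifying neuron receive the clock spike at $T_n-D$ with weight $9/2$, and the spike of the summing neuron with weight $-1/2$. Then it fires at $y=\sqrt{1+[\bar a_i]_+}$.}

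\emph{Proof.} The clock spike alone produces the potential $3/y-2/y^2$ for $y\ge2/3$, which first reaches $1$ at $y=1$. If $\bar a_i\le0$, the summing neuron does not fire before $y=1$, so the rectifying neuron fires at $y=1$.

If $\bar a_i>0$, then $2/3<y_1<1$. Inhibition only lowers the potential, so there is no spike at $y<1$. For $y\ge1$,
\[
y^2(1-V)=y^2-3y+2+\tfrac12(y_1y-y_1^2)=\big(y-(2-y_1)\big)\big(y-(1+\tfrac12y_1)\big).
\]
Because $2/3<y_1<1$, we have $1<2-y_1<1+y_1/2$. The neuron therefore fires at $y=2-y_1=\sqrt{1+\bar a_i}$. \qed

\medskip
Since $y^2=e^{(t-T_n)/\tau_s}$, Lemma 3 is Eq.~(\ref{code2}) for unit $i$. Theorem 2 follows by induction over the layers.

\subsection{Necessity of a drive: proof of Theorem 3}

We use two published results.

\emph{O-minimality} \cite{Wilkie,DM}. A subset of $\R$ that is first-order definable with parameters in $(\R,<,+,\cdot,\exp)$ is a finite union of points and intervals. A definable function of one variable is real analytic outside a finite set.

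\emph{Ax's theorem} \cite[Theorem 3]{Ax}. Let $y_1,\dots,y_k$, $k\ge1$, be real analytic functions on an open interval that are linearly independent over $\Q$ modulo constants. Then the field $\R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\R$.

\medskip
We measure time in units of the larger time constant. Then $\eps$ is a positive multiple of $e^{-s}-e^{-rs}$, where $r>1$ and the numbers $1,r,r^2$ are linearly independent over $\Q$. Suppose that $\gamma$ and $T$ exist. Write $s$ for the input time and $t_{\rm out}(s)=T+F(s)$ for the output time. Then $F(s)=\gamma(1-\gamma^{-1}(s))$ is continuous and strictly decreasing, and $F(F(s))=s$.

\medskip
(i) \emph{Local equations.} By induction along the network, each firing time is a definable function of $s$ on a definable set. After removing finitely many points, we are left with open intervals on each of which the following holds. Each neuron is silent throughout or has an analytic firing time $t_i$. The order relations between $t_i$, the arrival times at neuron $i$, the time $0$, and the times of steps and pulses in $I_i$ do not change.

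Suppose that $t_i$ is not constant on such an interval. Then it is never $0$ or the time of a step or pulse, so $V_i$ is continuous at $t_i$ and $V_i(t_i)=\vartheta_i$. Put $u_l=e^{t_l}$ and $v_l=e^{rt_l}$, and introduce a dummy time $t_*=0$. If $I$ is the value of the current at $t_i$, then just before $t_i$
\[
V_i(t)=\tau_mI+(\vartheta_i-\tau_mI)\,(A_ie^{-t}-B_ie^{-rt}),\qquad A_i=\sum_lp_{il}u_l,\quad B_i=\sum_lq_{il}v_l .
\]
Here $p_{il},q_{il}$ are real constants, and $l$ runs over $*$ and the presynaptic neurons with nonconstant times. The index $*$ accounts for all spikes at constant times and for the transient of the drive. We have $\vartheta_i-\tau_mI>0$, and the threshold condition reads
\begin{equation}\label{rel}
A_i/u_i-B_i/v_i=1 .
\end{equation}
The left derivative of $V_i$ at $t_i$ is nonnegative, so $rB_i/v_i\ge A_i/u_i$. With Eq.~(\ref{rel}) this gives $(r-1)B_i/v_i\ge1$. Hence $A_i>0$ and $B_i>0$.

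\medskip
(ii) \emph{Two copies in series.} Choose an open interval $U$ such that $U$ and $F(U)$ each lie in one of the above intervals. On $U$, list the input $t_0(s)=s$, then the nonconstant firing times $t_i(s)$ in network order, and then the nonconstant firing times $t_i(F(s))$ of a second copy. The input of the second copy is $t_{\rm out}(s)-T$, and we absorb the shift $T$ into the coefficients. Every listed time other than $t_0$ then satisfies an equation (\ref{rel}) in terms of $t_*$ and earlier listed times. The output of the second copy is $z(s)=s+T$.

If two times in the sums for $A_i$ and $B_i$ differ by a constant, we merge their terms and assign the result to one of the two. After doing this as often as possible, we call $l$ a \emph{predecessor} of $i$ if $(p_{il},q_{il})\ne(0,0)$. Thus the predecessors of $i$ are pairwise distinct modulo constants.

Each listed time other than $t_0$ has a predecessor other than $*$, because for constant $A,B$ the equation $Ae^{-t}-Be^{-rt}=1$ has at most two solutions. The second copy is fed only by $t_{\rm out}$. So there is a chain of predecessors leading from $z$ through $t_{\rm out}$ to $t_0$. We discard all listed times except $z$ and its ancestors, and number the remaining ones in order as $t_0,t_1,\dots$.

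\medskip
(iii) \emph{Free times.} We work in the field $\mathcal M$ of quotients of real analytic functions on $U$. Let $\mathcal K_i=\R(u_0,v_0,\dots,u_i,v_i)$. Since $r$ is irrational, $u_0$ and $v_0$ are algebraically independent. For $i\ge1$ the elements $A_i,B_i\in\mathcal K_{i-1}$ are nonzero, and Eq.~(\ref{rel}) gives
\begin{equation}\label{moeb}
v_i=\frac{B_iu_i}{A_i-u_i},\qquad \mathcal K_i=\mathcal K_{i-1}(u_i)=\mathcal K_{i-1}(v_i).
\end{equation}
Call $i$ \emph{free} if $i=0$ or $u_i$ is transcendental over $\mathcal K_{i-1}$. The $u_j$ with $j$ free are algebraically independent over $\R$, and so are the $v_j$ with $j$ free. If $f_i$ is the number of free indices up to $i$, then $\mathcal K_i$ has transcendence degree $f_i+1$.

\head{Lemma 4.} \emph{Modulo constants, the free times are linearly independent over $\R$, and every $t_i$ is a rational linear combination of free times $t_j$ with $j\le i$.}

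\emph{Proof.} All spans are taken modulo constants. Let $L_i$ be the $\Q$-span of $t_0,\dots,t_i$, and let $e_i$ be the dimension of their $\R$-span. Apply Ax's theorem to a basis of $L_i+rL_i$ chosen among the $t_l$ and $rt_l$. These functions generate a field of transcendence degree at most $e_i$, and their exponentials lie in $\mathcal K_i$. Therefore
\begin{equation}\label{ax}
\dim_\Q(L_i+rL_i)\le e_i+f_i .
\end{equation}
The claim is clear for $i=0$. Assume it up to $i-1$, and put $f=f_{i-1}$ and $\Lambda=L_{i-1}+rL_{i-1}$. Then $e_{i-1}=f$ and $\dim_\Q\Lambda=2f$.

Let $i$ be free. If $t_i$ and $rt_i$ were linearly dependent over $\Q$ modulo $\Lambda$, then $u_i^\alpha v_i^\beta\in\mathcal K_{i-1}$ for some integers $(\alpha,\beta)\ne(0,0)$. By Eq.~(\ref{moeb}) this product is $B_i^\beta u_i^{\alpha+\beta}(A_i-u_i)^{-\beta}$. As $A_i\neq0$, it is a nonconstant rational function of the transcendental element $u_i$, a contradiction. So the left side of Eq.~(\ref{ax}) is $2f+2$. Since $f_i=f+1$, we get $e_i=f+1$, as required.

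Let $i$ not be free, so that $f_i=f$. If $e_i=f+1$, then Eq.~(\ref{ax}) would read $2f+2\le2f+1$. Hence $t_i=\sum_jc_jt_j$ modulo constants, with real $c_j$ and free $j<i$. Eq.~(\ref{ax}) now shows that $t_i,rt_i\in\Lambda$. Comparing coefficients, both $c_j$ and $rc_j$ lie in $\Q+r\Q$. Since $1,r,r^2$ are linearly independent over $\Q$, it follows that $c_j\in\Q$. \qed

\head{Lemma 5.} \emph{The only free index is $0$.}

\emph{Proof.} Suppose that the largest free index is $j\ge1$. By Lemma 4, every time, including $t_*$, can be written uniquely as $t_l=c_lt_j+\hat t_l$. Here $c_l\in\Q$, and $\hat t_l$ is a constant plus a rational combination of the free times with index less than $j$.

Let $\mathcal K$ be the algebraic closure of $\mathcal K_{j-1}$ in $\mathcal M$. It contains all $e^{\hat t_l}$ and $e^{r\hat t_l}$. The positive functions $w=1/u_j$ and $\tilde w=1/v_j$ are transcendental over $\mathcal K$ and satisfy $A_jw-B_j\tilde w=1$. For $i>j$,
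\begin{equation}\label{PQ}
\frac{A_i}{u_i}=\sum_lp_{il}\,e^{\hat t_l-\hat t_i}\,w^{c_i-c_l},\qquad
\frac{B_i}{v_i}=\sum_lq_{il}\,e^{r(\hat t_l-\hat t_i)}\,\tilde w^{c_i-c_l}.
\end{equation}

All powers in Eq.~(\ref{PQ}) lie in a finite extension of $\mathcal K(w)$. Extend the order of vanishing at $w=0$ to a valuation $\nu$ of this extension. It is trivial on $\mathcal K$, and $\nu(w)=1$. Since $B_j\tilde w=A_jw-1$, we have $\nu(\tilde w)=0$. Hence $\nu(B_i/v_i)\ge0$, and Eq.~(\ref{rel}) gives $\nu(A_i/u_i)\ge0$.

Let $c$ be the largest $c_l$ with $p_{il}\ne0$. The $\hat t_l$ of the predecessors with $c_l=c$ are distinct modulo constants. Up to positive constant factors, their exponentials are therefore distinct monomials, with rational exponents, in the algebraically independent $u_m$ with $m<j$ free. So they are linearly independent over $\R$, and the coefficient of $w^{c_i-c}$ in Eq.~(\ref{PQ}) is nonzero. It follows that $c_i-c=\nu(A_i/u_i)\ge0$. Thus $c_l\le c_i$ whenever $p_{il}\ne0$.

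Now use a valuation above $\tilde w=0$. There $w$ has valuation $0$, because $A_jw=1+B_j\tilde w$. The same argument, with the $v_m$ in place of the $u_m$, gives $c_l\le c_i$ whenever $q_{il}\ne0$.

So $c_l\le c_i$ for every predecessor $l$ of every $i>j$. Since $c_j=1$ and $t_j$ is $z$ or an ancestor of $z$, the coefficient of $t_j$ in $z$ is at least $1$. But $z=t_0+T$, so this coefficient is $0$, a contradiction. \qed

\medskip
(iv) \emph{Conclusion.} By Lemmas 4 and 5, every remaining time has the form $t_l=c_ls+\text{const}$ with $c_l\in\Q$. The predecessors of a given $i$ have distinct slopes $c_l$. Eq.~(\ref{rel}) is now a linear relation between the functions $1$, $e^{(c_l-c_i)s}$ and $e^{r(c_l-c_i)s}$. Suppose that a predecessor had $c_l\ne c_i$. Since $r$ is irrational, each of the exponents $c_l-c_i$ and $r(c_l-c_i)$ would occur only once in this relation. Linear independence of exponentials would give $p_{il}=q_{il}=0$, contrary to the definition of a predecessor.

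The slope is therefore constant along the chain from $t_{\rm out}$ to $t_0$. Hence $F(s)=s+\text{const}$ on $U$. This is impossible, because $F$ is decreasing. \qed

\end{document}
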